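# Certifying a Ranking of Causal Effects Without Learning It

Claude

*Autonomous unpublished manuscript*

Organizations frequently choose whom to treat with a model trained on confounded data. Such a model is optimal at every budget if it satisfies the ranking preservation assumption (RPA), but its training data cannot confirm this. We ask how large an experiment must be to prove that the model's regret is small, and we answer the question up to universal constants. Suppose that each individual belongs to a segment of \(m\ge2\) look-alikes, that the model's largest regret over all budgets is \(r\), and that \(n\) individuals are enrolled. The smallest upper confidence bound on regret that any sequential design can guarantee has order \(a+\sqrt{ah}\), where \(a=r+n^{-1/2}\) and \(h=(m\min\{m,\log(ea\sqrt n)\})^{-1/2}\). One nonadaptive design attains this bound for every \(r\), with no assumption on how effects vary across segments. The number of segments does not appear in the bound, whereas the cost of training a new model is proportional to it. We also show that optimality at a single budget is much harder to verify than the RPA, even though it is the weaker property. With \(m\) fixed, no experiment of any size can verify it in general. For ordinary A/B tests with continuous features and smooth effects, we prove the corresponding results up to logarithmic factors.

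Key words: causal decision making, confounding, learning to rank, experimental design, minimax testing

## 1. Introduction

A firm that can send only a limited number of offers would like to send them to the customers whose behavior they will change the most. It usually ranks customers with a model trained on past campaigns, in which the treated and the untreated differed in unrecorded ways. The model's effect estimates are then biased, yet its decisions may still be good (Fernández-Loría and Provost 2022).

Fernández-Loría and Loría (2022) made this precise. They characterized when a confounded model is optimal at one budget, and they showed that it is optimal at every budget exactly when it meets their **ranking preservation assumption (RPA)**. Since the RPA cannot be checked on the confounded data, they recommended evaluating the model on experimental data. They argued that this should take much less data than training a replacement.

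The usual evaluation tools do not show that a model is close to optimal. Qini curves and their refinements estimate what a given ranking achieves (Yadlowsky et al. 2025, Chernozhukov et al. 2025), but regret also depends on what the best ranking would achieve. Standard upper confidence bounds for that quantity rely on first learning the effects or the optimal rule (Luedtke and van der Laan 2016, Kallus 2023). Kong et al. (2020) avoid this step for linear effects and Gaussian features. Casacuberta and Hardt (2026) show that allocation can be cheaper than estimation, at a cost that is still linear in the number of segments.

Our main contribution is the exact order of the regret that an experiment can certify (Section 2). The result covers every sample size, every degree of violation of the RPA, and every sequential design. If the RPA holds, certifying a regret of at most \(\varepsilon\) takes on the order of \(\varepsilon^{-2}+\varepsilon^{-4}/m\) subjects, however many segments there are.

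Our second contribution is to show that this saving comes from being right at all budgets. A model that is optimal only at the budget in use can be nearly as hard to certify as the effects are to estimate. We then carry both conclusions over to ordinary A/B tests with continuous features (Section 3).

The closest statistical work concerns tolerant testing, where the goal is to decide whether a distribution is near to or far from a known reference. Canonne et al. (2022) and Kania et al. (2025) found a similar geometric-mean regime for the \(\ell_1\) distance, up to logarithmic factors. In our problem the reference is the whole cone of monotone effect profiles, the distance is decision regret, and the experimenter chooses whom to sample. Our main bounds also match in the logarithm.

We borrow several techniques. Polynomial estimators and moment-matching priors go back to Lepski et al. (1999) and Cai and Low (2011). Tian et al. (2017) and Vinayak et al. (2019) used moments and polynomial approximation to recover a distribution of means from a few replicates per unit. Our search for rare, large mistakes uses the multiscale sampling of Levin (1987), which is common in property testing (Berman et al. 2014). The single-budget lower bound is in the spirit of Juditsky and Nemirovski (2002), who showed that testing positivity is nearly as hard as estimation.

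## 2. Certifying a Ranking

The population consists of \(d\ge2\) **segments**, each containing \(m\ge2\) individuals with the same features. An individual has a baseline outcome \(Y\) and a treatment outcome \(Y+C\), both in \([0,1]\). These pairs are independent across individuals and identically distributed within a segment. The **conditional average treatment effect (CATE)** of segment \(i\) is the mean \(\beta_i\) of \(C\) in that segment. We assume nothing else.

A large group of look-alikes can be cut into several segments. A segment can also be one person who is tested \(m\) times, provided that the responses are independent and identically distributed.

The confounded model is fixed before the experiment, and we number the segments from its highest score to its lowest. With a budget of \(k\) segments, the model obtains the value \(V(k)\) and the best allocation obtains \(V^*(k)\):

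\[
V(k)=\frac1d\sum_{i\le k}\beta_i,\qquad V^*(k)=\max_{|A|=k}\frac1d\sum_{i\in A}\beta_i. \tag{1}
\]

The **regret** at budget \(k\) and the regret of the ranking are

\[
R_k=V^*(k)-V(k),\qquad R=\max_{0\le k\le d}R_k\le1. \tag{2}
\]

When the scores are distinct, the RPA is the statement \(R=0\).

A **design** enrolls at most \(n\le dm\) distinct individuals. It may use everything observed so far to choose the next individual and whether to treat them. A **certificate** is a statistic \(U\) such that \(\mathbb P[U\ge R]\ge0.95\) in every population. Its **size at \(r\)** is the smallest \(u\) such that \(\mathbb P[U\le u]\ge0.95\) in every population with \(R\le r\).

We write \(\lesssim\), \(\gtrsim\), and \(\asymp\) for relations that hold up to universal constant factors.

**Theorem 1.** For \(r\in[0,1]\), let

\[
a=r+\frac1{\sqrt n},\qquad h=\frac1{\sqrt{m\,\min\{m,\ \log(ea\sqrt n)\}}}. \tag{3}
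\]

(a) There are a nonadaptive design and a certificate, neither depending on \(r\), whose size at every \(r\) is \(\lesssim a+\sqrt{ah}\).

(b) Under every design, every certificate has size \(\gtrsim a+\sqrt{ah}\) at every \(r\).

Appendices A and B prove the two parts. The quantity \(a\) is the true regret plus the error of a simple A/B test. The quantity \(h\) is the resolution at which \(m\) look-alikes reveal the distribution of effects. When \(a<h\), the best certificate is their geometric mean, so it is finer than that resolution. Table 1 lists some special cases.

**Table 1** The smallest regret that can be certified, up to constants.

| Situation | Size of the best certificate |
|---|---|
| The RPA holds and \(m=2\) | \(n^{-1/4}\) |
| The RPA holds and \(m\le n\) | \((nm)^{-1/4}\) |
| \(m\ge n\) | \(r+n^{-1/2}\) |
| \(n,d\to\infty\) with \(m\) and \(r>0\) fixed | \(r+\sqrt{r/m}\) |

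### 2.1. Construction of the Certificate

It helps to replace the budget with a treatment cost \(b\in[-1,1]\). The profit from using the model with its best cutoff and the best possible profit are

\[
\Phi(b)=\max_k\Big\{V(k)-\frac{bk}d\Big\},\qquad \Phi^*(b)=\frac1d\sum_i(\beta_i-b)_+ .
\]

Let \(\Delta=\Phi^*-\Phi\). Let \(\bar V(k)=\min_b\{\Phi(b)+bk/d\}\), which is the least concave majorant of \(V\), and let \(G=\max_k\{\bar V(k)-V(k)\}\). We have \(\Phi^*(b)=\max_k\{V^*(k)-bk/d\}\) and \(V^*(k)=\min_b\{\Phi^*(b)+bk/d\}\). Therefore

\[
0\le G\le R,\qquad 0\le\Delta\le R,\qquad R\le G+\max_b\Delta(b). \tag{4}
\]

Both profit curves have slopes in \([-1,0]\), so \(\Delta\) is 1-Lipschitz. Also, \(\Delta(\pm1)=0\). The two terms in the last inequality parallel the distinction drawn by Fernández-Loría, Hou, and Loría (n.d.) between ordering a score incorrectly and missing variation in effects.

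The quantities \(G\) and \(\Phi\) depend only on \(V\), so they are easy to estimate. The curve \(\Phi^*\) is hard to estimate because \((\beta-b)_+\) has a kink. Averaging over costs in a window of width \(h\) removes the kink and makes estimation possible.

If the model has small regret at all budgets, every such average of \(\Delta\) is small. A nonnegative 1-Lipschitz function whose averages over windows of width \(h\) are at most \(a\) cannot exceed a constant times \(a+\sqrt{ah}\). This is where the geometric mean comes from.

### 2.2. Two Harder Tasks

The argument above uses neighboring budgets, and the next result shows that it must. Define a certificate for \(R_k\), and its size, by replacing \(R\) with \(R_k\) in both definitions.

**Theorem 2.** Let \(k=\lfloor d/2\rfloor\) and \(n\ge m\), and let \(d\) exceed a universal constant. Under every design, every certificate for \(R_k\) has size at \(r=0\) at least a constant times

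\[
\frac{1}{\sqrt m\,\min\{m,\ \log(en/m)\}^{3/2}}\ \ge\ \frac1{m^2}.
\]

Appendix C has the proof. With \(m\) fixed, the bound stays away from zero as \(n\) and \(d\) grow, whereas the size under the RPA falls like \(n^{-1/4}\). There is no contradiction, because the difficult models are those that are optimal at budget \(k\) and not at the others.

For comparison, we record the standard lower bound on the cost of training.

**Theorem 3.** For every design and every rule that outputs a ranking, there is a population in which the ranking has expected regret \(\gtrsim\min\{1,\sqrt{d/n}\}\) at budget \(\lfloor d/2\rfloor\).

Appendix D has the proof. Guaranteeing a small regret \(\varepsilon\) by training thus takes on the order of \(d/\varepsilon^2\) subjects or more.

## 3. Settings With Continuous Features

Exact look-alikes may not exist, and the experiment may already have been run on a random sample. We now show that the geometric mean also governs this case.

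### 3.1. Ordinary Experiments

Let the features \(X\) have a known distribution \(P\). This is a reasonable idealization when the confounded data are abundant. We assume that the model's score has a continuous distribution. For \(q\in[0,1]\), let \(V(q)\) be the expectation of the CATE \(\beta(X)\) times the indicator that \(X\) is in the model's top fraction \(q\). Define \(V^*\), \(R_q\), \(R\), and the quantities of Section 2.1 in the same way as before, with \(q\) in place of \(k/d\).

The experiment draws \(n\) subjects independently and treats each with probability one half. If \(T\) is the treatment indicator, the transformed outcome

\[
Z=(2T-1)\big(2(Y+TC)-1\big) \tag{5}
\]

lies in \([-1,1]\) and has conditional mean \(\beta(X)\). It is a centered version of the one in Athey and Imbens (2016).

### 3.2. Attainable Certificates

**Theorem 4.** Fix a \(D\)-dimensional subspace \(\mathcal F\) of \(L^2(P)\), numbers \(\zeta,\lambda\ge0\), and a machine learning (ML) algorithm. For \(n\ge3\), there is a statistic \(U\) with two properties.

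(a) If \(\beta\) is within \(L^2(P)\) distance \(\zeta\) of \(\mathcal F\), then \(\mathbb P[U\ge R]\ge0.95\).

(b) Suppose also that \(R\le r\) and that the algorithm, given \(\lfloor n/3\rfloor\) subjects, estimates \(\beta\) uniformly to within \(\lambda\) with probability at least 0.99. Then, with probability at least 0.95,

\[
U\lesssim\Big(a+\sqrt{a\lambda}+\zeta+\frac{D^{1/4}}{\sqrt n}\Big)\log n .
\]

Appendix E has the proof. The certificate remains valid if the algorithm performs badly. For smooth effects, its size is essentially the best possible.

**Theorem 5.** Let \(P\) be uniform on \([0,1]^p\), and let the model rank by the first feature. Restrict attention to populations whose CATE lies in the unit Hölder ball of order \(s>0\), and put \(\lambda_n=n^{-s/(2s+p)}\). For large \(n\), the best size at \(r\) is within a factor of order \(\log^2n\) of

\[
r+\sqrt{r\lambda_n}+n^{-2s/(4s+p)}. \tag{6}
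\]

Every certificate for \(R_{1/2}\) has size at least a constant times \(\lambda_n/\log^2n\) at \(r=0\). The constants depend only on \(s\) and \(p\).

Appendix F has the proof. Here \(\lambda_n\) is the optimal rate for estimating the CATE (Stone 1982). The last term of Equation 6 is the faster rate for testing whether a smooth function is zero (Ingster and Suslina 2003). Up to logarithms, certifying the RPA is therefore no harder than testing for the absence of any effect, although the monotone link between scores and effects is unknown. Certifying a single budget is as hard as estimation.

## 4. Numerical Example

With \(m=2\), the argument takes a simple form. Let \(g_i=d\,(\bar V(i)-\bar V(i-1))\). Then \(\Phi(b)=d^{-1}\sum_i(g_i-b)_+\) and \(\sum_ig_i=\sum_i\beta_i\), so \(\int_{-1}^1\Delta=(2d)^{-1}\sum_i(\beta_i^2-g_i^2)\). The Lipschitz property gives \((\max\Delta)^2\le\int\Delta\). Hence

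\[
R\le G+\sqrt{\frac1{2d}\sum_i(\beta_i^2-g_i^2)}. \tag{7}
\]

The product of the transformed outcomes of two look-alikes is unbiased for \(\beta_i^2\), and the other terms depend only on \(V\).

Table 2 describes four populations in the limit of many segments. Outcomes are binary with baseline rate one half, and effects are placed at random within each half of the ranking. All four populations have the same curve \(V\), so a Qini evaluation of the model cannot tell them apart.

**Table 2** Four populations with the same Qini curve.

| | Effects in top half | Effects in bottom half | Regret at 50% | \(R\) | Equation 7 |
|---|---|---|---|---|---|
| A | 0.2 | 0.1 | 0 | 0 | 0 |
| B | \(0.2\pm0.2\) | \(0.1\pm0.2\) | 0.075 | 0.075 | 0.141 |
| C | \(0.2\pm0.05\) | \(0.1\pm0.05\) | 0 | 0.0125 | 0.035 |
| D | 0.1 (20%), 0.225 (80%) | 0.2 (20%), 0.075 (80%) | 0.01 | 0.01 | 0.035 |

Population A meets the RPA, and pairs suffice to confirm it. In population C, the model is exactly optimal at the 50% budget. However, C and D have the same first two moments in each half, so they produce the same data on pairs. The model's optimality in C can never be confirmed.

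## 5. Discussion

We have shown that checking a confounded ranking can be far cheaper than replacing it, and we have determined by how much. The results also give the RPA a second role. It was introduced as a condition for good decisions, and it turns out to make those decisions verifiable as well. Two practical questions follow.

(1) *How should an evaluation experiment be designed?* It should enroll groups of look-alikes. In a random sample of far fewer than \(\sqrt d\) individuals, it is unlikely that any two share a segment, and populations A and B look identical. Our design combines a few large groups, which detect small and widespread mistakes, with many small groups, which detect large and rare ones.

(2) *What does a large certificate mean?* It does not show that the regret is equally large. Once \(U\) is well above its size under the RPA, Theorem 1 indicates only a regret of order at least \(\min\{U,U^2/h\}\). Part (b) shows that this gap cannot be removed.

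The results have limits. The constants in Theorem 1(a) are large and have not been optimized. In Section 2, regret is measured against the best ranking of the chosen segments. In Section 3, validity requires a known bound on the approximation error, and the logarithmic factors are unresolved. Sharp constants and versions adapted to rare outcomes are natural next steps.

## Appendix A: Proof of Theorem 1(a)

Every enrolled individual is treated with probability one half and yields an observation \(Z\), as in Equation 5. We first certify lists of segments that are all observed. We then show that a sample of segments is enough.

**Lemma 1.** Consider a collection of possibly overlapping sublists of the segments, each of length at most \(\ell\), with total length at most \(5\ell\). Give each segment weight \(1/\ell\) in place of \(1/d\), and let \(R'\) be the largest regret of any list. Given \(m\ge2\) observations per segment, there is a statistic \(U_0\) such that, with probability at least 0.99, for all integers \(1\le t\le m\),

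\[
R'\le U_0\lesssim a_t+\sqrt{\frac{a_t}{\sqrt{mt}}},\qquad a_t=R'+\frac{e^{93t}}{\sqrt{\ell m}} .
\]

*Proof.* Fix one list. Equation 4 and the properties of \(\Delta\) hold for it, because its total weight is at most one.

*Smoothing.* Let \(1\le J\le m-1\), and let \(T_j\) be the Chebyshev polynomials. For \(b,u\in[-1,1]\), define

\[
\kappa_b(u)=1+2\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)T_j(b/2)\,T_j(u/2).
\]

Write \(u=2\cos\omega\) and \(b=2\cos\omega'\). Then \(\kappa_b(u)=\frac12[F(\omega-\omega')+F(\omega+\omega')]\), where \(F(x)=\sin^2(Jx/2)/(J\sin^2(x/2))\) is the Fejér kernel. We have \(F(x)\ge4J/\pi^2\) for \(|x|\le\pi/J\), and \(|\omega-\omega'|\le|u-b|\). Also, the integral of \(\kappa_b\) over \(\omega\in[0,\pi]\) is \(\pi\). Hence

\[
\kappa_b\ge0,\qquad\int_{-1}^1\kappa_b\le2\pi,\qquad\kappa_b(u)\ge J/5\ \text{ if }|u-b|\le1/J.
\]

Let \(S_J=\max_b\int_{-1}^1\Delta\,\kappa_b\), so that \(S_J\le2\pi R'\). Suppose that \(\Delta\) attains its maximum \(H\) at \(b\). Then \([b-H,b+H]\subset[-1,1]\), and \(\Delta\ge H/2\) within distance \(H/2\) of \(b\). So \(S_J\ge\min\{JH^2/10,\ H/5\}\), which gives

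\[
\max\Delta\le5S_J+\sqrt{10S_J/J}. \tag{8}
\]

*Estimation.* Let \(v=\sqrt{L/m}/\ell\), where \(L\) is the length of the list. Define \(\hat V\) by replacing each \(\beta_i\) with the segment average \(\bar Z_i\), and compute \(\hat\Phi\) and \(\hat G\) from \(\hat V\). By Doob's inequality, \(\max|\hat V-V|\) has \(L^2\) norm at most \(2v\). So \(\max|\hat\Phi-\Phi|\) and \(|\hat G-G|\) have \(L^2\) norms \(\lesssim v\).

Next,

\[
\int_{-1}^1\Phi^*\kappa_b=\frac1\ell\sum_i\varphi_b(\beta_i),\qquad \varphi_b(x)=\int_{-1}^x(x-u)\kappa_b(u)\,du,
\]

and \(\varphi_b\) is a polynomial of degree at most \(J+1\le m\).

Let \(e_l\) be the elementary symmetric polynomials in \(m\) variables. For a polynomial \(f\) of degree at most \(m\), form the estimator \(\hat f\) by replacing \(x^l\) with \(e_l(Z_1,\dots,Z_m)/\binom ml\). In a segment with effect \(\beta\),

\[
\hat f=\sum_{l=0}^m\frac{f^{(l)}(\beta)}{l!}\,\frac{e_l(Z_1-\beta,\dots,Z_m-\beta)}{\binom ml}.
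\]

Indeed, both sides are symmetric and affine in each \(Z_j\), and they agree when all the \(Z_j\) are equal. The terms are uncorrelated. So \(\hat f=f(\beta)+f'(\beta)(\bar Z-\beta)+\rho(f'')\), where \(\rho\) is linear in \(f''\), has mean zero, and satisfies

\[
\operatorname{Var}\rho(f'')\le\sum_{l=2}^m\frac{f^{(l)}(\beta)^2}{l!^2\binom ml}\le\sum_{l=2}^m\frac{f^{(l)}(\beta)^2}{l!}\Big(\frac em\Big)^l .
\]

Take \(f''=T_j(\cdot/2)\) with \(j<J\). The function \(\arccos(z/2)\) has derivative of modulus less than one on \(|z|\le3/2\). Thus \(|T_j(z/2)|\le e^{j|z-\beta|}\) when \(|z-\beta|\le1/2\). For \(1\le l\le j\), Cauchy's estimate with radius \(l/(2j)\) bounds the \(l\)-th derivative of \(f''\) at \(\beta\) by \((4j)^l\). Therefore \(|f^{(l)}(\beta)|\le(4J)^{l-2}\) for all \(l\ge2\), and \(\rho(f'')\) has standard deviation at most \((e/m)e^{22J^2/m}\).

Now \(\varphi_b''=\kappa_b\) is a combination of these \(J\) polynomials, with coefficients of modulus at most 2. By independence across segments,

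\[
\Big\|\max_b\Big|\frac1\ell\sum_i\rho_i(\kappa_b)\Big|\Big\|_2\lesssim\frac{J}{\sqrt m}\,e^{22J^2/m}\,v\le e^{23J^2/m}\,v .
\]

For the linear term, write

\[
\frac1\ell\sum_i\varphi_b'(\beta_i)(\bar Z_i-\beta_i)=\int_{-1}^1\kappa_b(u)\,\frac1\ell\sum_{i:\beta_i>u}(\bar Z_i-\beta_i)\,du.
\]

Doob's inequality, with the segments sorted by effect, bounds the \(L^2\) norm of its maximal modulus over \(b\) by \(4\pi v\). Substituting these estimators into the definition of \(S_J\) gives an estimator with \(\|\hat S_J-S_J\|_2\lesssim e^{23J^2/m}v\).

*Choice of degree.* Let \(J_t=\min\{m-1,\lceil\sqrt{mt}\rceil\}\), so that \(\sqrt{mt}/2\le J_t\le2\sqrt{mt}\). Put \(\eta_t=C_1e^{93t}/\sqrt{\ell m}\). The values of \(v^2\) sum to at most \(5/(\ell m)\) over the lists. For large \(C_1\), Markov's inequality and a union bound show that, with probability at least 0.99, we have \(|\hat G-G|\le\eta_1\) and \(|\hat S_{J_t}-S_{J_t}|\le\eta_t\) for all lists and all \(t\).

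Let \(U_0\) be the maximum over the lists of

\[
\hat G+\eta_1+\min_t\Big\{5(\hat S_{J_t}+\eta_t)_++\sqrt{10(\hat S_{J_t}+\eta_t)_+/J_t}\Big\}.
\]

Equations 4 and 8 give the claim. Q.E.D.

To compare a sample with the population, we express regret in terms of swaps. Sort the effects of the first \(k\) segments as \(x_1\le x_2\le\cdots\) and the others as \(y_1\ge y_2\ge\cdots\). Then \(R_k=d^{-1}\sum_j(y_j-x_j)_+\). Consequently,

\[
R_k=\int_0^\infty\mu_k(u)\,du,\qquad\mu_k(u)=\frac{\#\{j:y_j-x_j>u\}}d. \tag{9}
\]

For a set \(A\) of segments, define \(\mu_k^A\) in the same way from the members of \(A\) on either side of position \(k\), dividing by \(|A|\).

**Lemma 2.** Let \(A\) be a uniformly random set of \(\ell\le d\) segments. With probability at least \(1-1/(1000\ell)\), for all \(k\) and \(u\), each of \(\mu_k(u)\) and \(\mu_k^A(u)\) is at most twice the other plus \(O(\log(2\ell)/\ell)\).

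*Proof.* The quantity \(\mu_k(u)\) is the maximum over \(b\) of the smaller of the population shares of

\[
\{i\le k:\beta_i\le b\}\quad\text{and}\quad\{i>k:\beta_i>b+u\}.
\]

The same holds for \(\mu_k^A(u)\) with sample shares, so it suffices to compare the shares of these sets.

Each set is an intersection of two prefixes, or of two suffixes, of the orderings by position and by effect. Round the two cut points to multiples of \(\lceil d/\ell\rceil\), or to \(d\). This gives at most \(2(\ell+1)^2\) sets, which approximate all the others from inside and outside to within a population share of \(2/\ell\).

Chernoff bounds remain valid without replacement (Hoeffding 1963, Theorem 4). So a set with population share \(w\) has sample share between \(w/2-x/\ell\) and \(2w+x/\ell\), except with probability \(2e^{-x}\). Take \(x=\log(4000\,\ell(\ell+1)^2)\). Q.E.D.

*The design.* Fix \(C_2\ge8\) such that \(\sum_{j\ge0}2\cdot16^je^{-C_2(j+1)/128}\le0.01\). Let \(n_0=\lfloor n/(2+8C_2)\rfloor\). If \(n_0<2\), output \(U=1\). Otherwise, put

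\[
\varepsilon=n_0^{-1/2},\quad m_0=\min\{m,n_0\},\quad\ell=\lceil n_0/m_0\rceil,\quad u_j=4^j\varepsilon,\quad m^{(j)}=\lceil C_2(j+1)/u_j^2\rceil .
\]

Let \(j_0\) be the least \(j\ge0\) with \(16^j\ge4C_2(j+1)n_0/m_0\). Put \(W=u_{j_0}\) and \(\mathcal J=\{j\ge j_0:u_j\le2\}\). Then \(\ell\le16^{j_0}\), and \(m^{(j)}\le m_0/2\) for \(j\in\mathcal J\). Minimality of \(j_0\) gives \(8^{j_0}\lesssim\ell\), so \(W\lesssim\varepsilon\ell^{2/3}\). In particular,

\[
W\log(2\ell)/\ell\lesssim\varepsilon. \tag{10}
\]

Draw a random set \(A\) of \(\ell\) segments, and enroll the first \(m_0\) members of each. For each \(j\in\mathcal J\), draw a random set \(A_j\) of \(\min\{d,8^j\}\) segments, and enroll the first \(m^{(j)}\) members of each. Observations are shared when the sets overlap. At most \((2+8C_2)n_0\le n\) individuals are enrolled.

Except with probability 0.01, the conclusion of Lemma 2 holds for all these sets. It holds with no error term when \(A_j\) is the whole population.

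*Large mistakes.* By Hoeffding's inequality, except with probability 0.01, the average of \(m^{(j)}\) observations is within \(u_j/8\) of the effect for every \(j\in\mathcal J\) and every segment in \(A_j\). Let \(\hat\mu_{k,j}\) be \(\mu_k^{A_j}(3u_j/4)\) computed from these averages. Then

\[
\mu_k^{A_j}(u_j)\le\hat\mu_{k,j}\le\mu_k^{A_j}(u_j/2).
\]

Put \(U_1=\max_k\sum_{j\in\mathcal J}u_j\hat\mu_{k,j}\). We have \(\sum_ju_j(j+1)8^{-j}\lesssim\varepsilon\) and \(u_j\mu_k(u_j/2)\le4\int_{u_j/4}^{u_j/2}\mu_k\). Lemma 2 and Equation 9 therefore give

\[
\max_k\sum_{j\in\mathcal J}u_j\mu_k(u_j)\le2U_1+O(\varepsilon),\qquad U_1\le8R+O(\varepsilon). \tag{11}
\]

*Small mistakes.* If \(W>2\), use \(A\) as a single list. Otherwise, let \(\check\beta_i\) be the average of the first \(m^{(j_0)}\) observations in segment \(i\in A\). Except with probability 0.01, all these averages are within \(W/8\) of the effects. Form the lists \(\{i\in A:|\check\beta_i-wW|\le2W\}\) for integers \(w\). In both cases:

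- each segment belongs to at most five lists;
- effects within a list differ by at most \(5W\);
- the members of \(A\) whose effects lie in any given interval of length \(W\) belong to a common list.

Apply Lemma 1 to these lists, using the last \(m'=\max\{2,\lceil m_0/2\rceil\}\) of the \(m_0\) observations per segment. These are independent of the observations that defined the lists. The second property, Lemma 2, and Equation 10 give

\[
R'\le\max_k\int_0^{5W}\mu_k^A\le2R+O(\varepsilon). \tag{12}
\]

Conversely, consider the sorted pairs in \(A\) at budget \(k\). The intervals \([x_j,y_j]\) with \(0<y_j-x_j\le W\) are nested, so all their endpoints belong to one list. Swapping these pairs shows that their gaps sum to at most \(\ell R'\). Hence \(\int_0^W\mu_k^A\le R'+W\mu_k^A(W)\).

Using Lemma 2 in both directions, and then Equations 10 and 11, we get

\[
\begin{aligned}
R_k&\le\int_0^W\mu_k+3\sum_{j\in\mathcal J}u_j\mu_k(u_j)\\
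&\le2R'+7\sum_{j\in\mathcal J}u_j\mu_k(u_j)+O(\varepsilon)\\
&\le2U_0+14U_1+C_3\varepsilon
\end{aligned}
\]

for a universal constant \(C_3\). Define \(U\) to be the last expression. The exceptional events have total probability at most 0.04, so \(U\) is a certificate.

If \(R\le r\), Equations 11 and 12 give \(U_1\lesssim a\) and \(R'\lesssim a\). In Lemma 1, take

\[
t=\min\big\{m',\ \max\{1,\lfloor\log(a\sqrt n)/93\rfloor\}\big\}.
\]

Since \(\ell m'\gtrsim n\), we have \(a_t\lesssim a\). Finally, \((m't)^{-1/2}\lesssim h\) if \(m_0=m\), and \((m't)^{-1/2}\lesssim a\) if \(m_0=n_0\). Thus \(U\lesssim a+\sqrt{ah}\). Q.E.D.

## Appendix B: Proof of Theorem 1(b)

We use populations in which the baseline outcome is a fair coin and the treatment outcome is an independent coin with success probability \((1+\theta_i)/2\). Then \(\beta_i=\theta_i/2\), and untreated subjects carry no information. We code treated outcomes as signs with mean \(\theta_i\).

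Suppose that two priors on populations give laws \(\mathbb P_0\) and \(\mathbb P_1\) such that

\[
\mathbb P_0[R\le r]\ge0.9,\qquad\mathbb P_1[R\ge u]\ge0.9,\qquad\mathrm{KL}\le\tfrac12, \tag{13}
\]

where KL is the Kullback–Leibler divergence of the law of the data under \(\mathbb P_0\) from its law under \(\mathbb P_1\). Then every certificate has size at least \(u\) at \(r\). Otherwise \(\mathbb P_0[U<u]\ge0.85\) and \(\mathbb P_1[U<u]\le0.15\), which contradicts Pinsker's inequality.

Our priors draw the \(\theta_i\) independently from a distribution \(G_0\) or \(G_1\) on \([-1,1]\). Let \(\delta_l\) be the difference between their \(l\)-th moments.

**Lemma 3.** Suppose that \(G_0\) and \(G_1\) each put mass at least one half at zero. For every design and every \(\varrho>0\),

\[
\mathrm{KL}\le80\,n\varrho^2e^{m\varrho^2}\sum_{l=1}^m\delta_l^2\varrho^{-2l}.
\]

The same holds if some segments use the mirror images of both distributions.

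*Proof.* Fix a segment. Let \(\xi_1,\dots,\xi_m\) be its signs in the order in which they would be revealed, and let \(N\) be the number that the design reveals. Put

\[
M_t(z)=\prod_{j\le t}(1+z\xi_j),\qquad L_0=\int M_N\,dG_0,\qquad L_1=\int M_N\,dG_1.
\]

The likelihood ratio of the data is the product over segments of \(L_0/L_1\). So KL is the sum over segments of \(\mathbb E_0\log(L_0/L_1)\).

Let \(\mathbb P_*\) be \(\mathbb P_0\) conditioned on \(\theta_i=0\) in this segment. Consider the filtration that contains all other outcomes and the design's randomness from the start, and reveals the \(\xi_j\) one at a time. Then \(N\) is a stopping time, and each \(M_t(z)\) is a martingale under \(\mathbb P_*\). The density of \(\mathbb P_0\) with respect to \(\mathbb P_*\) at time \(N\) is \(L_0\). Since \(\mathbb E_*L_0=\mathbb E_*L_1=1\) and \(L_1\ge1/2\),

\[
\mathbb E_0\log\frac{L_0}{L_1}\le\mathbb E_*\frac{(L_0-L_1)^2}{L_1}\le2\,\mathbb E_*(L_0-L_1)^2. \tag{14}
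\]

Expand \(M_N(z)\) in powers of \(z\). The Cauchy–Schwarz inequality and Parseval's identity bound \((L_0-L_1)^2\) by \(\sum_{l=1}^m\delta_l^2\varrho^{-2l}\) times the average of \(|M_N(z)-1|^2\) over the complex circle \(|z|=\varrho\).

Fix \(z\) on that circle, and let \(\sigma\) be the first \(t\) with \(|M_t-1|\ge1\). Before \(\sigma\), the increments of \(M\) have modulus at most \(2\varrho\), so

\[
\mathbb E_*|M_{N\wedge\sigma}-1|^2\le4\varrho^2\,\mathbb E_*N.
\]

Each step multiplies the conditional second moment of \(M\) by \(1+\varrho^2\), and \(|M_\sigma|\le2|M_\sigma-1|\). Therefore

\[
\mathbb E_*|M_N-M_{N\wedge\sigma}|^2\le e^{m\varrho^2}\,\mathbb E_*\big[\mathbf 1\{\sigma<N\}|M_\sigma|^2\big]\le16\varrho^2e^{m\varrho^2}\,\mathbb E_*N .
\]

The two pieces are orthogonal, so \(\mathbb E_*|M_N-1|^2\le20\varrho^2e^{m\varrho^2}\mathbb E_*N\). Finally, \(\mathbb E_*N\le2\mathbb E_0N\), and the values of \(N\) sum to at most \(n\) over the segments. Q.E.D.

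**Lemma 4.** Let \(K\ge1\) be an integer, and let \(0<W\le1\). In each case below, there are distributions \(G_0\) and \(G_1\) on \([-W,W]\) that put mass at least one half at zero and have the stated properties.

(a) Let \(0<\gamma\le W/(3K)\). Then \(G_1\) puts mass at least \(1/8\) at each of \(\pm\gamma\), and \(\int|\theta|\,dG_0\le K\gamma^2/W\). Moreover, \(\delta_l=0\) for \(l\le2K\), and \(|\delta_l|\le3(K\gamma/W)^2W^l\) for all \(l\).

(b) Let \(\gamma=W/K^2\). Then \(G_1\) puts mass \(1/30\) at \(\gamma\), and \(G_0\) is supported on \([-W,0]\). Moreover, \(\delta_l=0\) for \(l\le K\), and \(|\delta_l|\le W^l\) for all \(l\).

*Proof.* For \(1\le j\le K\),

\[
\prod_{1\le i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,K!^2}{(K-j)!\,(K+j)!}\le2. \tag{15}
\]

(a) Put \(\eta=W/K\) and \(\chi=(\gamma/\eta)^2\le1/9\). Take the nodes \(x\in\{0,\eta/2,\eta,2\eta,\dots,K\eta\}\). Let \(w_x\) be the Lagrange weights for which \(f(\gamma^2)=\sum_xw_xf(x^2)\) for all polynomials \(f\) of degree at most \(K+1\). For \(x\ne0\),

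\[
|w_x|\le\frac{\gamma^2}{x^2}\prod_{y\ne0,x}\frac{y^2}{|x^2-y^2|},
\]

where \(y\) runs over the nodes. Equation 15 gives \(|w_{j\eta}|\le2\chi/(3j^4)\), and Wallis's product gives \(|w_{\eta/2}|\le2\pi\chi\). Hence \(\sum_{x\ne0}|w_x|\le8\chi\) and \(\sum_xx|w_x|\le4\chi\eta\).

Under \(G_0\), let \(|\theta|\) equal a nonzero node \(x\) with probability \((w_x)_+/4\). Under \(G_1\), let it equal \(x\) with probability \((-w_x)_+/4\) and equal \(\gamma\) with probability \(1/4\). Put the remaining mass at zero, and attach a fair random sign.

Odd moments vanish, and even moments agree through order \(2K+2\) by the interpolation identity. The bound on \(|\delta_l|\) follows from \(\gamma^l\le\chi W^l\) for \(l\ge2\).

(b) Let \(w_j\) be the Lagrange weights for which \(f(\gamma)=\sum_{j=0}^Kw_jf(-j^2\gamma)\) for all polynomials of degree at most \(K\). By Equation 15, for \(j\ge1\),

\[
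|w_j|\le\frac2{j^2}\prod_{i\ge1}(1+i^{-2})\le\frac8{j^2},
\]

so \(\sum_{j\ge1}|w_j|\le14\). For \(j\ge1\), give the point \(-j^2\gamma\) mass \((w_j)_+/30\) under \(G_0\) and mass \((-w_j)_+/30\) under \(G_1\). Give \(\gamma\) mass \(1/30\) under \(G_1\), and put the remaining mass at zero. Q.E.D.

*The term \(a\).* Let \(\theta_i=0\) for \(i\le\lfloor d/2\rfloor\) and \(\theta_i=\gamma\) otherwise. Then \(\gamma/6\le R\le\gamma/4\). Taking \(\gamma=r\) shows that the size is at least \(r/6\). Taking \(\gamma=1/(2\sqrt n)\) and comparing with \(\theta\equiv0\) gives \(\mathrm{KL}\le n\gamma^2=1/4\), so the size is at least \(1/(12\sqrt n)\).

*The term \(\sqrt{ah}\).* We may now assume that \(h/a\) exceeds a large constant. Then \(d\ge n/m\ge(h/a)^2\) is also large.

Suppose that \(G_1\) puts mass at least \(1/8\) at each of \(\pm\gamma\). With probability at least 0.9, at least \(d/20\) segments in the top half have \(\theta_i=-\gamma\), and at least \(d/20\) in the bottom half have \(\theta_i=\gamma\). Then \(R\ge\gamma/20\). It remains to meet the other two conditions of Equation 13 with \(\gamma\gtrsim\sqrt{ah}\). Let \(c>0\) be a small constant.

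If \(r\le n^{-1/2}\), let \(G_0\) be the point mass at zero, so that \(R=0\). Let \(G_1\) put mass \(1/2\) at zero and \(1/4\) at each of \(\pm\gamma\), where \(\gamma^2=c/\sqrt{nm}\). Lemma 3 with \(\varrho=m^{-1/2}\) gives \(\mathrm{KL}\lesssim nm\gamma^4=c^2\).

If \(r>n^{-1/2}\), use Lemma 4(a) with

\[
K=\lceil\min\{m,\log(ea\sqrt n)\}\rceil,\qquad W=\tfrac14\sqrt{K/m},\qquad\gamma=c\sqrt{rW/K}.
\]

Here \(W/K\asymp h\) and \(r\le h\). So \(\gamma\asymp\sqrt{ah}\), and \(\gamma\le W/(3K)\) for small \(c\). Since \(R\le d^{-1}\sum_i|\beta_i|\), we have \(\mathbb E_0R\le c^2r\), and Markov's inequality gives the first condition.

Apply Lemma 3 with \(\varrho=4W\). If \(K=m\), then \(\mathrm{KL}=0\). Otherwise \(K\ge\log(r\sqrt n)\), and

\[
\mathrm{KL}\lesssim nW^2e^K\Big(\frac{K\gamma}W\Big)^4\,256^{-K}=c^4nr^2K^2\Big(\frac e{256}\Big)^K\lesssim c^4nr^2e^{-2K}\le c^4 .
\]

Equation 13 therefore holds for small \(c\). Q.E.D.

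## Appendix C: Proof of Theorem 2

Use Lemma 4(b) with \(K=\lceil\min\{m,\log(en/m)\}\rceil\) and \(W=\frac18\sqrt{K/m}\). Draw \(\theta_i\) from \(G_0\) or \(G_1\) when \(i>k\), and from its mirror image when \(i\le k\).

Under \(\mathbb P_0\), the top effects are nonnegative and the others are nonpositive, so \(R_k=0\). Under \(\mathbb P_1\), for large \(d\), with probability at least 0.9, at least \(d/70\) top segments have \(\theta_i=-\gamma\) and at least \(d/70\) others have \(\theta_i=\gamma\). Then \(R_k\ge\gamma/70\), where \(\gamma=1/(8\sqrt m\,K^{3/2})\).

Apply Lemma 3 with \(\varrho=8W\). If \(K=m\), then \(\mathrm{KL}=0\). Otherwise,

\[
\mathrm{KL}\le\frac{80}{63}\,\frac nm\,K\Big(\frac e{64}\Big)^K\le\frac{2n}m\,e^{-2K}\le\frac2{e^2}.
\]

Equation 13 thus holds with \(R_k\) in place of \(R\). Q.E.D.

## Appendix D: Proof of Theorem 3

Let the \(\theta_i\) be independent and uniform on \(\{\pm\gamma\}\), with \(\gamma=\min\{1,\sqrt{d/n}\}/12\). Taking the better segment from each of \(\lfloor d/2\rfloor\) disjoint pairs shows that \(\mathbb EV^*(\lfloor d/2\rfloor)\ge\gamma/12\).

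Let \(N_i\) be the number of treated subjects in segment \(i\). The divergence between the laws of the data given \(\theta_i=\gamma\) and given \(\theta_i=-\gamma\) is at most \(3\gamma^2\,\mathbb E[N_i\mid\theta_i=\gamma]\le6\gamma^2\,\mathbb EN_i\). If the rule selects the set \(A\), Pinsker's inequality gives

\[
\mathbb E\big[\beta_i\mathbf 1\{i\in A\}\big]\le\frac\gamma4\sqrt{3\gamma^2\,\mathbb EN_i}.
\]

By Jensen's inequality, the rule's expected value is at most \(\frac{\sqrt3}4\gamma^2\sqrt{n/d}\le\gamma/24\). Its expected regret is therefore at least \(\gamma/24\). Q.E.D.

## Appendix E: Proof of Theorem 4

We cap \(U\) at one, so we may assume that \(n\) is large. Split the sample into three parts of size \(\lfloor n/3\rfloor\). Below, \(\mathbb E\) averages over a new \(X\), with the fitted functions held fixed.

*First part.* Estimate \(V\) by sample averages at \(q=0,1/n,\dots,1\), and interpolate linearly. Symmetrization and Doob's inequality give \(\max|\hat V-V|\lesssim n^{-1/2}\) with probability at least 0.99. The same bound then holds for the errors of \(\hat\Phi\) and \(\hat G\).

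Let \(g(x)\) be the slope of the least concave majorant of \(\hat V\) at the rank of \(x\), clipped to \([-1,1]\). For every \(u\in(-1,1)\), the set \(\{g>u\}\) is a top fraction that maximizes \(\hat V(q)-uq\). If \(R\le r\), it follows that

\[
\mathbb E\big[|\beta-u|\,\mathbf 1\{u\text{ is strictly between }g\text{ and }\beta\}\big]\le\Phi^*(u)-\mathbb E\big[(\beta-u)\mathbf 1\{g>u\}\big]\lesssim a.
\]

Fix \(b\in[-1,1]\) and \(\varepsilon\in[n^{-1/2},1]\), and put \(\delta=|\beta-g|\). Integrating the last display against \(du/(|u-b|+\varepsilon)\) gives

\[
\mathbb E\,\frac{\delta^2}{|g-b|+\delta+\varepsilon}\lesssim a\log n. \tag{16}
\]

*Second part.* Run the ML algorithm, and clip its output \(\check\beta\) to \([-1,1]\). Let \(f(x)\) be the point of \([\check\beta(x)-\lambda,\check\beta(x)+\lambda]\) nearest to \(g(x)\). Put

\[
w=|f-b|+\varepsilon,\qquad Q=\mathbb E\big[(\beta-f)^2/w\big].
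\]

When the algorithm is accurate, \(f\) lies between \(g\) and \(\beta\), and \(|\beta-f|\le\min\{\delta,2\lambda\}\). Then \(|g-b|+\delta+\varepsilon\le w+2\delta\) and \((\beta-f)^2(w+2\delta)/w\le\delta^2(1+4\lambda/\varepsilon)\). Equation 16 gives

\[
Q\lesssim a\,(1+\lambda/\varepsilon)\log n. \tag{17}
\]

For every real \(y\), we have \((y+w)^2/(4w)-y_+=(|y|-w)^2/(4w)\). So, whether or not the algorithm is accurate, \(\Psi=\mathbb E[(\beta-b+w)^2/(4w)]\) satisfies

\[
\Phi^*(b)\le\Psi\le\Phi^*(b)+\frac{Q+\varepsilon}2. \tag{18}
\]

*Third part.* Expand

\[
\Psi=\mathbb E\,\frac{(f-b+w)^2}{4w}+\mathbb E\Big[(\beta-f)\frac{f-b+w}{2w}\Big]+\frac Q4 .
\]

The first term is known. The second is the mean of a bounded observable once \(\beta\) is replaced with \(Z\).

For \(Q\), we use a projection U-statistic, as in Laurent (1996). Let \(\Pi(x,x')\) be the kernel of the orthogonal projection onto \(w^{-1/2}\operatorname{span}(\mathcal F,f)\) in \(L^2(P)\). Put \(\xi_i=(Z_i-f(X_i))/\sqrt{w(X_i)}\). On a block of \(n'\) subjects, average \(\xi_i\,\Pi(X_i,X_j)\,\xi_j\) over the pairs \(i\ne j\).

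The mean of this average is the squared norm of the projection of \((\beta-f)/\sqrt w\), so it lies in \([Q-\zeta^2/\varepsilon,\ Q]\). We have \(\xi_i^2\le4/\varepsilon\), and \(\Pi\) has squared \(L^2(P\otimes P)\) norm at most \(D+1\). The variance is therefore \(\lesssim Q/(n'\varepsilon)+D/(n'\varepsilon)^2\).

Take the median over a number of blocks that is a large constant times \(\log n\). Except with probability \(n^{-2}\), it differs from the mean by at most \(Q/2+O(\sqrt D\log n/(n\varepsilon))\). Doubling the median and adding known error terms gives an upper bound for \(Q\). With Hoeffding's inequality for the second term, we obtain a statistic \(\bar\Psi_{b,\varepsilon}\) such that, except with probability \(2n^{-2}\),

\[
0\le\bar\Psi_{b,\varepsilon}-\Psi\lesssim Q+\frac{\zeta^2}\varepsilon+\frac{\sqrt D\log n}{n\varepsilon}+\sqrt{\frac{\log n}n}. \tag{19}
\]

Let \(b\) range over a grid of spacing \(n^{-1/2}\), and let \(\varepsilon\) range over the powers of two in \([n^{-1/2},1]\). For a large constant \(C_4\), define

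\[
U=\hat G+\max_b\Big\{\min_\varepsilon\bar\Psi_{b,\varepsilon}-\hat\Phi(b)\Big\}+\frac{C_4}{\sqrt n}.
\]

A union bound, the Lipschitz property of \(\Delta\), and Equations 4, 18, and 19 prove (a). Adding Equation 17 gives

\[
U\lesssim a\log n+\min_\varepsilon\Big\{\varepsilon+\frac{a\lambda\log n+\zeta^2+\sqrt D\log n/n}{\varepsilon}\Big\},
\]

which proves (b). Q.E.D.

## Appendix F: Proof of Theorem 5

Constants in this appendix may depend on \(s\) and \(p\).

*Upper bound.* Let \(\mathcal F\) consist of the piecewise polynomials of degree at most \(\lfloor s\rfloor\) on a regular grid, with dimension \(D\asymp n^{2p/(4s+p)}\). We can take \(\zeta\asymp D^{-s/p}\). Both \(\zeta\) and \(D^{1/4}/\sqrt n\) then have order \(n^{-2s/(4s+p)}\).

For the ML algorithm, use the projection estimator on a coarser space of the same kind, with dimension \(D'\). By Bernstein's inequality, its uniform error is \(\lesssim D'^{-s/p}+\sqrt{D'\log n/n}\) with probability at least 0.99 when \(D'\log n\le n\). Balancing the terms gives the familiar rate \(\lambda\asymp(\log n/n)^{s/(2s+p)}\).

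Both \(n^{-1/2}\) and \((\lambda_n/\sqrt n)^{1/2}\) are at most \(n^{-2s/(4s+p)}\). So Theorem 4 gives the upper bound.

*Lower bounds.* Scaling a fixed smooth CATE with positive regret gives the term \(r\).

For the other terms, divide \([0,1]^p\) into \(d\) equal cubes, with an even number along each axis. Let \(\psi_i\) be a rescaled copy, supported inside cube \(i\), of a smooth \([0,1]\)-valued bump that equals one on a set of positive measure. Put \(\beta=\frac12\sum_i\theta_i\psi_i\). This function lies in the Hölder ball if \(\max_i|\theta_i|\le cd^{-s/p}\) for a small constant \(c\). The regret bounds of Appendices B and C carry over, up to constants.

Condition on the features and treatments, and apply Equation 14 to each cube. The terms of different degrees in \(L_0-L_1\) are now orthogonal. The number \(N\) of treated subjects in a cube satisfies \(\mathbb E\binom Nl\le(n/d)^l/l!\). Hence

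\[
\mathrm{KL}\le2d\sum_{l\ge1}\delta_l^2\,\frac{(n/d)^l}{l!}. \tag{20}
\]

First take \(d\asymp n^{2p/(4s+p)}\) and \(\gamma=cd^{-s/p}\). Let \(G_0\) be the point mass at zero, and let \(G_1\) put mass \(1/2\) at zero and \(1/4\) at each of \(\pm\gamma\). Equation 20 gives \(\mathrm{KL}\lesssim n^2\gamma^4/d\lesssim c^4\). This yields the term \(n^{-2s/(4s+p)}\).

Next take \(d\asymp n^{p/(2s+p)}\), \(W=cd^{-s/p}\asymp\lambda_n\), and \(K=\lceil\log n\rceil\). For small \(c\), we have \(W^2n/d\le1\). For either pair of distributions in Lemma 4, Equation 20 then gives \(\mathrm{KL}\le18d\sum_{l>K}1/l!\), which tends to zero.

If \(0<r\le W/K\), Lemma 4(a) with \(\gamma=c\sqrt{rW/K}\) gives a lower bound of order \(\sqrt{r\lambda_n/\log n}\). If \(r>W/K\), the term \(r\) already implies this bound.

Finally, apply Lemma 4(b), mirrored in the top half as in Appendix C. Every certificate for \(R_{1/2}\) then has size \(\gtrsim W/K^2\asymp\lambda_n/\log^2n\) at \(r=0\). Q.E.D.
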